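# Lookahead identification in sparse bandits: a sharp threshold for accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In lookahead identification, a learner facing adversarial rewards picks a future window and names an arm that should be nearly best on it. Brukhim, Cesa-Bianchi and Ciliberto (2026) place the optimal expected error between the orders $1/\log T$ and $1/\sqrt{\log T}$, and ask for lower bounds on locally $\phi$-sparse instances. We study the accuracy achievable with probability $1-\delta$ and find a threshold at $\phi=2$.

At $\phi=2$, which covers all two-armed instances, the optimal accuracy for small $\delta$ is $T^{-\Theta(\delta)}$. At constant confidence, this is an exponential improvement on the known guarantees. For every fixed $\phi>2$, we construct three-armed instances that rule out such an improvement: the optimal accuracy is $\Theta(1/(\delta\log T))$.

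Finally, without sparsity, we show that the best success probability at accuracies just below the scale $1/\log T$ is $1/(K-1)$. It drops to $1/K$, that of a blind guess, if the window is drawn in advance.

## 1 Introduction

When rewards are adversarial, an arm that has done well need not continue to do so. Brukhim, Cesa-Bianchi and Ciliberto (2026), henceforth BCC, obtain a meaningful version of best-arm identification (BAI) by letting the learner choose the future window on which it is judged. For $K$ arms and horizon $T$, they give an upper bound of $O(1/\sqrt{\log T})$ on the expected error, and a lower bound of $\Omega(1/\log T)$ that uses two arms. They also introduce a local sparsity parameter $\phi$, use it to save memory, and leave lower bounds for the sparse case open.

Logarithmic rates call for a horizon exponential in the inverse accuracy. However, a lower bound on the mean does not say whether an error of order $1/\log T$ is typical, or is the average of rare large errors. The usual $(\epsilon,\delta)$ formulation of BAI separates these possibilities. We show that both occur, and that the sparsity parameter decides between them:

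> With three or more arms, accuracy polynomial in $1/T$ is achievable at every constant confidence level if and only if $\phi\le2$.

The positive direction keeps the uniform exploration and the empirical leader used by BCC, and changes the stopping rule. The negative direction is our main construction. It is a random instance in which every window is $(2+\eta)$-sparse, yet no history makes any arm safe on any window. All our lower bounds hold for binary rewards, full information and unlimited memory.

| Instances | Upper bounds | Lower bounds |
|---|---|---|
| $\phi<2$ | $\epsilon,\delta=O(T^{-1/10})$ (Proposition 5) | – |
| $\phi=2$ | $\epsilon\le 2T^{-c\delta}$ (Theorem 3) | $\epsilon\ge\frac18T^{-C\delta}$ (Theorem 7) |
| $\phi>2$, $K\ge3$ | $\epsilon=O_\phi\big(\frac1{\delta\log T}\big)$ (Theorem 12) | $\epsilon=\Omega_\phi\big(\frac1{\delta\log T}\big)$ (Theorem 8) |
| Arbitrary, $K$ fixed | success $\ge\frac{1-\gamma}{K-1}$ at $\epsilon=2T^{-c\gamma}$ (Theorem 13) | success $\le\frac1{K-1}+\gamma$ at $\epsilon=\frac{c_{K,\gamma}}{\log T}$ (Theorem 13) |

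**Table 1: Summary of results.** Here $\epsilon$ is the accuracy and $\delta$ the failure probability. The upper bounds assume $K\le T^{1/4}$. The lower bounds in the middle rows assume that $\delta$ is small, as specified in the theorems.

### 1.1 Prior work

**Best-arm identification.** The $(\epsilon,\delta)$ criterion is standard for stochastic bandits (Even-Dar et al., 2006). Abbasi-Yadkori et al. (2018) allow adversarial rewards, but their target is the best arm in hindsight.

**Density prediction.** Drucker (2013) showed that the average of a bounded sequence over a random dyadic block can be predicted from the preceding block; see also Feige et al. (2017). Our Lemma 4 is a relative-error version of his telescoping argument. For mean prediction under squared loss, Qiao and Valiant (2019) proved that choosing the window adaptively gains only a constant factor. In our problem the gain is exponential.

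**Selective learning.** With full information, lookahead BAI is the selective learning problem of Qiao and Valiant (2019, 2021). Their later paper achieves expected error $O((\log\log K+\log\log T)/\log T)$. Dividing by $\delta$ gives the best previous fixed-confidence guarantee that we know of, even for two arms. They also prove an $\Omega(\log\log K/\log T)$ bound on the expected error when the window is drawn in advance or $K$ is superpolynomial in $T$. Theorem 12 follows their approach of telescoping a smoothed maximum. We know of no earlier accuracy lower bound at fixed confidence for sparse instances.

## 2 Lookahead BAI for 2-sparse bandits

An oblivious adversary fixes $X\in[0,1]^{T\times K}$, where $K\ge2$. In each round the learner pulls one arm and sees its reward. A *window* is an interval $W=(t,t+w]\subseteq(0,T]$ with integer endpoints and $w\ge\sqrt T$. Write $x(W)$ for its vector of average rewards, and
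$$\operatorname{err}(i,W)=\max_j x_j(W)-x_i(W).$$
After a round $t$ of its choice, the learner outputs a window $(t,t+w]$ and an arm. Throughout, $\log$ has base 2, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants, which we do not optimize.

**Definition 1 (Local sparsity, BCC).** An instance is *$\phi$-sparse* if $\|x(W)\|^2\le\phi\,\|x(W)\|_\infty^2$ for every window $W$.

This is the hypothesis of BCC's sparse theorem. Every two-armed instance is 2-sparse.

**Definition 2 (Optimal accuracy).** Let $\epsilon^*(T,K,\phi,\delta)$ be the infimum of all $\epsilon\ge0$ for which some learner has $\Pr[\operatorname{err}>\epsilon]\le\delta$ on every $\phi$-sparse instance.

Set $B=\lceil T^{9/10}\rceil$ and $L=\lfloor\log(T/B)\rfloor$. Take the first $2^L$ blocks of $B$ rounds as the leaves of a complete binary tree. We identify a node $v$ with its window, and call its left and right children $v0$ and $v1$. If the pulls $i_t$ are independent and uniform, then
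$$\hat x_i(v)=\frac K{|v|}\sum_{t\in v}X_{t,i}\mathbf 1[i_t=i]$$
estimates $x_i(v)$. A maximizer of $\hat x_i(v)$ is an *empirical leader* of $v$.

Given $\epsilon\in(0,1]$, put $\zeta=\epsilon^2/32$. For $y\in\mathbb R_{\ge0}^K$ define
$$h_0(y)=\big(\tfrac\epsilon2-\|y\|_1\big)_+,\qquad h_k(y)=\big(2y_k-(1-\tfrac\epsilon4)\|y\|_1\big)_+\quad(k\in[K]).$$
Let $h=(h_0,\dots,h_K)$ and $H=(\zeta,h)$. The algorithm favors stopping where $\|H\|$ is large, that is, where one arm has collected a clear majority of the reward.

> **Algorithm 1: Lookahead BAI with weighted stopping**
>
> **Given:** $T,K,\epsilon$. Set $M=4/\zeta^2$, $\alpha=2\ln(2M)/L$, $d_0=\lfloor L/2\rfloor$ and $c_d=2\alpha e^{-\alpha(d-d_0)}$.
>
> 1. Draw $U$ uniformly from $(0,1]$ and set $S=0$.
> 2. In every round, pull a uniformly random arm.
> 3. When the left child of a node $v$ of depth $d\in[d_0,L)$ ends, put $H_{v0}=H(\hat x(v0))$ and add $\mu_v=c_d2^{-d}\|H_{v0}\|^2/\zeta^2$ to $S$.
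> 4. As soon as $S\ge U$, output the window $v1$ and an empirical leader of $v0$.

**Theorem 3 (Polynomial accuracy).** Let $T$ be large, $K\le T^{1/4}$ and $T^{-1/100}\le\epsilon\le1$. On every 2-sparse instance, Algorithm 1 satisfies
$$\Pr[\operatorname{err}>\epsilon]\le C\,\frac{\log(2/\epsilon)}{\log T}.$$
Consequently, $\epsilon^*(T,K,2,\delta)\le2T^{-c\delta}$ for all $\delta\in(0,1)$.

We first analyze the stopping rule on its own.

**Lemma 4.** Suppose each node carries a fixed nonnegative vector $H_v$, with $\zeta\le\|H_v\|\le2$ and $H_v\le\frac12(H_{v0}+H_{v1})$ coordinatewise. Call $v$ *unstable* if $\|H_{v0}-H_{v1}\|\ge\|H_{v0}\|/3$. Then the rule of Algorithm 1 stops at an unstable node with probability at most $217\alpha$.

**Proof of Lemma 4.** Put $\psi_v=\|H_v\|^2/\zeta^2\in[1,M]$. Sums over $d$ range over $[d_0,L)$. Since $\psi_v\ge1$ and $e^{-\alpha(L-d_0)}\le1/(2M)$, the total weight is at least $\sum_dc_d\ge1$, so the rule always stops. We may assume $\alpha\le1/6$.

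The subtrees rooted at depth $d_0$ are traversed one after another. Each has weight at most $4M2^{-d_0}\le4e^{-L/4}\le\alpha$. Let $Q$ be the longest initial run of these subtrees with total weight below 1. The rule stops in $Q$ or in the next subtree, and it stops at $v$ with probability at most $\mu_v$. It therefore suffices to bound the unstable weight in $Q$ by $216\alpha$.

Let $g_v=\frac12(\psi_{v0}+\psi_{v1})-\psi_v$ and $D_v=\|H_{v0}-H_{v1}\|/\zeta$. The parallelogram law gives $g_v\ge D_v^2/4$, so unstable nodes satisfy $\psi_{v0}\le36g_v$. Also $\sqrt{\psi_v}\le\sqrt{\psi_{v0}}+D_v/2$, so every internal node satisfies
$$\psi_v\le2\psi_{v0}+2g_v.\tag{1}$$

Let $E_d$ be the sum of $2^{-d}\psi_v$ over the depth-$d$ nodes of $Q$, and let $\Gamma=\sum_dc_d(E_{d+1}-E_d)$. The unstable weight in $Q$ is at most $36\Gamma$. By (1), $\sum_dc_dE_d\le2+2\Gamma$. Summing by parts, and using $c_d-c_{d+1}\le\alpha c_d$ and $c_LE_L\le\alpha$, we get
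$$\Gamma\le\alpha\sum_dc_dE_{d+1}+\alpha\le\alpha(2+3\Gamma)+\alpha .$$
Hence $\Gamma\le6\alpha$. ∎

**Proof of Theorem 3.** Put $\xi=T^{-3/10}$, and imagine that the pulls continue to round $T$. Let $\mathcal E$ be the event that every leaf, and hence every node, satisfies
$$\|\hat x(v)-x(v)\|_\infty\le\xi,\qquad \big|\|\hat x(v)\|_1-\|x(v)\|_1\big|\le T^{-1/10}.$$
For one leaf and one coordinate, Bernstein's inequality bounds the failure probability by $2e^{-B\xi^2/(3K)}\le2e^{-T^{1/20}/3}$. For the sum of the coordinates, Hoeffding's inequality gives $2e^{-2T^{1/5}}$. Thus $\Pr[\mathcal E]\ge1-1/T$. Fix pulls for which $\mathcal E$ holds.

Each $h_k$ is convex. At most two of $h_1,\dots,h_K$ are positive at any point, and each is at most $1.3$ at $\hat x(v)$. So Lemma 4 applies to $H_v=H(\hat x(v))$. Since $\alpha=O(\log(2/\epsilon)/\log T)$, it remains to show that $v$ is unstable whenever an empirical leader $i$ of $v0$ has $\operatorname{err}(i,v1)>\epsilon$.

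Write $y=\hat x(v0)$, $y'=\hat x(v1)$, $D=\|h(y)-h(y')\|$ and $w=|v0|$. Some arm $j$ has $y'_j\ge y'_i+\epsilon-2\xi$. This implies $h_0(y')=0$. It also implies $h_i(y')=0$, because $y_i'-y_j'+\frac\epsilon4(y_i'+y_j')<0$. Therefore
$$\|h(y)\|^2\le h_0(y)^2+2h_i(y)^2\le2D^2,\qquad\|h(y')\|\le(1+\sqrt2)D.\tag{2}$$

Now *walk* from $v0$ to $v1$: add rounds on the right one at a time until the end of $v1$, then delete rounds on the left. Every window on this walk contains $v0$ or $v1$. If $n$ denotes its vector of total rewards, the lead $n_i-\max_{k\ne i}n_k$ changes by at most 1 per step. The lead starts at or above $-2\xi w$ and ends below 0, so on some window it lies in $[-2\xi w,0]$. Let $k\neq i$ be a best arm there. Sparsity and Cauchy–Schwarz give
$$\sum_{l\ne i,k}n_l^2\le n_k^2-n_i^2\le8\xi w^2,\qquad \sum_{l\ne i,k}n_l\le3T^{-1/40}w .$$

Hence some $z\in\{y,y'\}$ satisfies $2\|z\|_\infty-\|z\|_1\ge-4T^{-1/40}\ge-\zeta$. If $\|z\|_1\le\epsilon/4$, then $h_0(z)\ge\zeta$. Otherwise a largest coordinate $l$ of $z$ has $h_l(z)\ge\epsilon^2/16-\zeta=\zeta$. In both cases (2) gives $\zeta\le(1+\sqrt2)D$, and so $\|H(y)\|^2\le9D^2$. Thus $v$ is unstable. ∎

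The proof rests on the fact that a tie between two arms exhausts a sparsity budget of 2. With a smaller budget, ties are impossible and even the expected error is polynomially small.

**Proposition 5.** Fix $1\le\phi<2$. For $T$ large in terms of $\phi$, and $K\le T^{1/4}$, some learner has error $O(T^{-1/10})$ with probability $1-O(T^{-1/10})$ on every $\phi$-sparse instance.

The proof is in Appendix A.

### 2.1 Lower bound

An adaptive learner can wait for a favorable history, so a hard distribution must be hard after every history.

**Lemma 6.** Let $X$ be a random instance, and let $\mathcal F_t$ be a $\sigma$-field that determines its first $t$ rounds. Suppose that $\Pr[\operatorname{err}(i,W)\ge\epsilon\mid\mathcal F_t]\ge\rho$ for every window $W=(t,t+w]$ and every arm $i$. Then every learner has error at least $\epsilon$ with probability at least $\rho$.

**Proof.** Fix the learner's coins. The events that it outputs $(t,w,i)$ partition the sample space, and each belongs to the corresponding $\mathcal F_t$. ∎

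**Theorem 7 (Lower bound for two arms).** For large $T$, all $K\ge2$ and $0<\delta\le c$, we have $\epsilon^*(T,K,2,\delta)\ge\frac18T^{-C\delta}$.

**Proof sketch.** At each dyadic time scale, we overwrite a $\Theta(\delta)$ fraction of time with intervals that favor a random arm, giving priority to finer scales. This resembles the random cutouts of Mandelbrot (1972). With probability $\Omega(\delta)$, a new interval covers nearly all of the learner's window. A $w^{-O(\delta)}$ fraction of it survives the finer scales, whose own contribution is symmetric. The full proof is in Appendix A.

## 3 Lookahead BAI above the sparsity threshold

We now show that any slack beyond $\phi=2$ makes the logarithmic rate unavoidable.

**Theorem 8 (Sparse lower bound).** Let $2<\phi\le3$ and $K\ge3$, and let $T$ be large in terms of $\phi$. For $(\log T)^{-1/2}\le\delta\le c(\phi-2)$,
$$\epsilon^*(T,K,\phi,\delta)\ \ge\ \frac{c\,(\phi-2)^3}{\delta\log T}.$$

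Larger values of $\phi$ are covered by monotonicity.

**The construction.** We build a random function $\sigma:(0,T]\to\{1,2,3\}$, whose value we call the *symbol*. At time $s$, arm $\sigma(s)$ is switched off and the other two arms pay at rate 1. The best arm on a window is then its least frequent symbol.

A constant symbol leaves two arms tied. Short *islands* of other symbols break the tie unpredictably. However, an island also helps the learner: on a window extending past its end, two arms lose time, so the third should win. We therefore follow each island by an *echo*, which may switch off the third arm. The echo is short compared with its distance from the island, and this preserves sparsity.

Set
$$\kappa=\frac{\phi-2}{100},\qquad\theta=\frac\kappa{10},\qquad p=1200\,\delta,\qquad\lambda=\frac{\kappa}{24\,p\log T}.$$
Under the assumptions of the theorem, $p\le\theta$ and $1/(3\log T)\le\lambda\le\kappa/\sqrt{\log T}$.

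We grow a tree of labeled real intervals. The labels are $\mathsf C_o$ (*calm*), $\mathsf S^q_o$ (*site*) and $\mathsf I_{o,a}$ (*island*), where $o\ne a$ are symbols. The root is $(0,T]$, labeled $\mathsf C_1$. A node of length at most 1 is a leaf, and on it $\sigma$ equals the node's first subscript. Longer nodes are split independently by the following rules.

| Node | Probability | Children, left to right | Relative lengths |
|---|---|---|---|
| $\mathsf C_o$ | $1$ | $\mathsf C_o\ \mathsf S_o^p\ \mathsf C_o$ | $\frac{1-\lambda}2,\ \lambda,\ \frac{1-\lambda}2$ |
| $\mathsf S_o^q$ | $1-q$ | $\mathsf C_o$ | $1$ |
| $\mathsf S_o^q$ | $q/2$ for each $a\ne o$ | $\mathsf I_{o,a}$ | $1$ |
| $\mathsf I_{o,a}$ (*continues*) | $1-\theta$ | $\mathsf C_a\ \mathsf I_{o,a}$ | $\theta,\ 1-\theta$ |
| $\mathsf I_{o,a}$ (*ends*) | $\theta$ | $\mathsf C_o\ \mathsf S_o^{1/4}\ \mathsf C_o$ | $\frac{1-\kappa}2,\ \kappa,\ \frac{1-\kappa}2$ |

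The site in the last row is the echo.

For $i\le3$, let $F_i(t)$ be the measure of $\{s\le t:\sigma(s)\ne i\}$, and put $X_{t,i}=\lfloor F_i(t)\rfloor-\lfloor F_i(t-1)\rfloor\in\{0,1\}$. All other arms pay 0. If $f_i(W)$ is the frequency of symbol $i$ in $W$, then
$$|x_i(W)-(1-f_i(W))|\le1/|W|.\tag{3}$$

Call a node $\mathsf C_o$ *clean* if symbols other than $o$ occupy at most a $\kappa$ fraction of each of its prefixes and suffixes. Let $\mathcal F_t$ record the rules applied at all nodes with left endpoint less than $t$. This determines the first $t$ rounds. The following three claims are proved in Appendix A.

**Claim 9.** Given its interval and label, a calm node is clean with probability at least $1-T^{-3}$. With probability at least $1-1/T$, all calm nodes are clean.

**Claim 10.** If all calm nodes are clean, then every interval has a symbol of frequency at most $4\kappa$.

**Claim 11.** For every window $W=(t,t+w]$ and every arm $i$,
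$$\Pr\big[\operatorname{err}(i,W)\ge\kappa\lambda\theta/200\ \big|\ \mathcal F_t\big]\ge p/600 .$$

**Proof of Theorem 8.** If all calm nodes are clean, Claim 10 and (3) show that every window satisfies
$$\frac{\|x(W)\|^2}{\|x(W)\|_\infty^2}\le\frac{\|x(W)\|_1}{\|x(W)\|_\infty}\le\frac{2+3/\sqrt T}{1-4\kappa-1/\sqrt T}\le\phi .$$
By Lemma 6 and Claims 9 and 11, with probability at least $2\delta-1/T>\delta$ the instance is $\phi$-sparse and the learner's error is at least $\kappa\lambda\theta/200$. Hence some fixed $\phi$-sparse instance forces this error with probability greater than $\delta$. Substituting the parameters completes the proof. ∎

The dependence on $\delta$ and $T$ is tight.

**Theorem 12 (Matching upper bound).** For large $T$, $K\le T^{1/4}$ and $\phi\ge1$, we have $\epsilon^*(T,K,\phi,\delta)\le C\phi^2/(\delta\log T)$.

This bound is attained by the first algorithm of BCC, restricted to the tree of Section 2. Thus, above the threshold, their algorithm is optimal at fixed confidence up to a factor depending on $\phi$. The proof is in Appendix A.

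## 4 Success probability without sparsity

On an arbitrary instance, Algorithm 1 can rule out one arm with polynomial accuracy. Below the scale $1/\log T$, no learner can do better than this followed by a guess.

**Theorem 13 (Optimal success probability).** Fix $K\ge2$ and $\gamma\in(0,1)$. There is $c_{K,\gamma}>0$ such that the following hold for all sufficiently large $T$.

1. Some learner has error at most $2T^{-c\gamma}$ with probability at least $(1-\gamma)/(K-1)$ on every instance.
2. For every learner, there is a binary instance on which $\Pr[\operatorname{err}<c_{K,\gamma}/\log T]\le1/(K-1)+\gamma$.
3. If the learner draws its window before the run, the bound in part 2 becomes $1/K+\gamma$.

**Proof sketch.** We again switch off one arm at a time, now in long bursts of independent uniform symbols. After any history, at most one known symbol has a significant effect on the window. The other known symbols are drowned out by new ones, which leaves $K-1$ nearly exchangeable arms. A window drawn in advance is unlikely to start inside a burst, and then all $K$ arms are exchangeable. The full proof is in Appendix A.

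**Adaptive windows vs. windows drawn in advance.** Both identification algorithms of BCC draw their window at the start. By part 3 with $K=2$, no algorithm of that kind can beat the order $1/\log T$ with success probability bounded above $1/2$, even on 2-sparse instances. Theorem 3 therefore requires a window that depends on the data.

Two questions remain. We have not determined the optimal dependence on $\phi-2$ in Theorem 8, either in the accuracy or in the range of $\delta$. We have also not optimized memory: Algorithm 1 keeps $O(K\log T)$ counters.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.
- N. Brukhim, N. Cesa-Bianchi and C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
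- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM Journal on Computing*, 2017.
- B. Mandelbrot. Renewal sets and random cutouts. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1972.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021.

## Appendix A: Deferred proofs

### Proof of Proposition 5

Use the estimates and the event $\mathcal E$ of Section 2. Call a leaf *heavy* if $\|\hat x(v)\|_\infty\ge T^{-1/10}$. The learner takes a uniformly random leaf as its window. It names the empirical leader of the first heavy leaf if that leaf has already ended, and any arm otherwise.

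In every window, the second largest total is at most $\sqrt{\phi-1}$ times the largest. So, on $\mathcal E$, the empirical leader of a heavy leaf is its unique best arm. Suppose two heavy leaves had different best arms. The walk between them would reach a window whose two largest totals differ by at most 1 and are $\Omega(T^{4/5})$, a contradiction.

Hence, on $\mathcal E$, the error is at most $2T^{-1/10}$ unless the learner picks the first heavy leaf. This has probability at most $2^{-L}=O(T^{-1/10})$. ∎

### Proof of Theorem 7

Let $0<p\le1/10$, and define $\beta\le2p$ by $2^{-\beta}=1-p$. Levels $j=1,\dots,\lceil\log T\rceil$ each hold a value, initially 0. In every round, level $j$ is independently *refreshed* with probability $2^{-j}$. Its value then becomes $+1$ or $-1$ with probability $p/2$ each, and 0 otherwise.

Let $y_s$ be the value of the lowest nonzero level in round $s$, or 0 if there is none. Arm 1 pays $\mathbf 1[y_s=1]$, arm 2 pays $\mathbf 1[y_s=-1]$, and all other arms pay 0. The instance is 2-sparse.

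Fix a window of length $w$. Condition on the history of all levels before it, and number its rounds $1,\dots,w$. We show that
$$\Pr\Big[\sum_{s\le w}y_s\ge w^{1-\beta}/8\Big]\ge c_0p\tag{4}$$
for an absolute constant $c_0>0$. By symmetry, the same holds for $-y_s$. Lemma 6 with $p=2\delta/c_0$ then proves the theorem.

Let $\nu>0$ be a small absolute constant. Put $u=\lceil\nu w\rceil$, $k=\lfloor\log(\nu^2w)\rfloor$ and $\pi=(1-p)^{k-1}\ge w^{-\beta}$. Call round $s$ *fresh* if $y_s$ is supplied by a level below $k$ that was refreshed during $[1,s]$. Let $V_s$ indicate that round $s$ is not fresh.

*Moments of $V_s$.* Round $s$ is not fresh if every level below $k$ is either unrefreshed or was last refreshed to 0. Hence $\mathbb EV_s\ge\pi$.

For an upper bound, condition on the history through round $s\ge0$. Take $r\ge1$ and set $j_0=\min\{k-1,\lfloor\log r\rfloor\}$. If $V_{s+r}=1$, there are two possibilities. Either levels $1,\dots,j_0$ were all refreshed during $(s,s+r]$ and now hold 0, or this is true of levels $1,\dots,j-1$ for some $j\le j_0$ that was not refreshed. The conditional probability is therefore at most
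$$(1-p)^{j_0}+\sum_{j\le j_0}(1-p)^{j-1}e^{-r/2^j}\le2(1-p)^{j_0}\le4(\pi+r^{-\beta}).$$
For $v\le w$, these bounds sum over $r\le v$ to at most $12\pi\sqrt{vw}$.

Put $N_0=\sum_{s\le u}V_s$ and $N=\sum_{u<s\le w}V_s$. Then $\mathbb EN\ge\pi w/2$, and
$$\mathbb EN^2\le(1+24\pi w)\,\mathbb EN\le50(\mathbb EN)^2.$$
The Paley–Zygmund inequality gives $\Pr[N\ge\pi w/4]\ge1/200$. Markov's inequality gives $\Pr[N_0>\pi w/8]\le96\sqrt{2\nu}$. Some level below $k$ is unrefreshed at round $u$ with probability at most $\sum_{l\ge1}e^{-2^l/\nu}$. Choose $\nu$ so small that, with probability at least $1/400$, we have $N-N_0\ge\pi w/8$ and all levels below $k$ are refreshed by round $u$.

*Conclusion.* Independently of this event, level $k$ holds $+1$ throughout $[u,w]$ with probability at least $\frac p4\,4^{-2/\nu^2}$. When both events occur, the rounds that are not fresh contribute at least $N-N_0$ to $\sum_sy_s$. Neither event, nor the set of fresh rounds, depends on the new signs drawn below level $k$. So the fresh rounds contribute a conditionally symmetric amount, which is nonnegative with probability at least $1/2$. This proves (4). ∎

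### Proof of Claim 9

Fix a node $\mathsf C_o$, and consider the deterministic tree that it would generate if every site became calm. Give each site of this tree an independent coin of bias $p$ that decides whether it becomes an island. Symbols other than $o$ occur only inside sites whose coin succeeds.

These sites form at most $2\log T$ generations. Relative to the node, each generation has total length at most $\lambda$, and each site in generation $d\ge0$ has length at most $\lambda2^{-d}$.

Let $D=\lceil\log\ln T\rceil$, and let $Z$ be the total relative length of the successful sites in generations $d\ge D$. Then $\mathbb EZ\le2p\lambda\log T=\kappa/12$. Put $s=(\ln T)/\lambda$. Each summand of $sZ$ is at most 1, so $\mathbb Ee^{sZ}\le e^{2s\mathbb EZ}$. Consequently $\Pr[Z>\kappa/6+5\lambda]\le T^{-5}$. Outside this event, symbols other than $o$ have frequency at most $\kappa/6+(D+5)\lambda\le\kappa/3$.

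Apply this bound to the $O(\log T)$ calm nodes on the leftmost and rightmost branches. Each prefix or suffix either lies in a leaf with symbol $o$, or lies in one of these nodes and fills at least a third of it. This proves the first statement.

Every leaf has length at least $\min\{\lambda,\theta\}\ge1/T$, so there are at most $T^2$ internal calm nodes. The expected number of unclean ones is thus at most $1/T$. ∎

### Proof of Claim 10

Consider an island $\mathsf I_{o,a}$, and let $b$ be the third symbol. The island consists of zero or more nodes $\mathsf C_a$, followed either by a leaf with symbol $o$ or by a triple $\mathsf C_o\,\mathsf S_o^{1/4}\,\mathsf C_o$.

A prefix or suffix of the island meets each of these calm nodes in a prefix or suffix, where $b$ has frequency at most $\kappa$. If it meets the echo, it contains one of the echo's siblings, so the echo fills at most a $2\kappa/(1-\kappa)\le3\kappa$ fraction of it. Hence $b$ has frequency at most $4\kappa$ in every prefix and suffix of the island.

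Now take any interval $W$ and the lowest node containing it. If that node is a leaf, we are done. Otherwise $W$ meets each child in a prefix, a suffix or the empty set. If the children are $\mathsf C_a\,\mathsf I_{o,a}$, take $b\notin\{o,a\}$. If they are $\mathsf C_o\,\mathsf S_o^q\,\mathsf C_o$, take $b\ne o$, with $b\ne a$ if the site becomes $\mathsf I_{o,a}$. In each case $b$ has frequency at most $4\kappa$ on every part of $W$. ∎

### Proof of Claim 11

Arms $i>3$ always have error at least $1/2$, so assume $i\le3$.

An island of length $r$ continues $m$ times with probability $(1-\theta)^m$, and this is also the fraction of its length that then remains. Hence, for $0<z<1$ with $(1-z)r\ge1$,
$$\Pr[\text{the island continues until it has covered its first }zr]\ge(1-\theta)(1-z).\tag{5}$$

Condition on $\mathcal F_t$. Call a node *pending* if its left endpoint is at least $t$ and its parent's is less than $t$. For $t=0$, the root is pending. The interval $(t,T]$ consists of at most one partial leaf followed by the pending nodes, which evolve independently. A pending node is never a first child. The list of pending nodes therefore has the following properties.

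- **(P1)** Say that $\mathsf C_o$ and $\mathsf S^q_o$ are entered and left in state $o$, and that $\mathsf I_{o,a}$ is entered in state $a$ and left in state $o$. Each listed node is entered in the state in which its predecessor is left. Indeed, this property survives expanding or deleting the leftmost node of a list.
- **(P2)** A listed island $(u,u+r]$ has $u-t\le2\theta r$.
- **(P3)** A listed calm node with right endpoint $e$ has length at least $\min\{e-t,\theta w\}/3$. Every listed site is followed by a listed calm node.

*Step 1: remove an island that extends far beyond the window.* Suppose that the last listed island meeting $W$ is $(u,u+r]$, and that $u+0.6r>t+w$. By (P2), $r\ge w$. Condition on this island continuing until it has covered $t+w$. By (5), this has probability at least $1/3$. Replace the island by the resulting calm nodes, and drop all nodes beyond $W$. Each new calm node has length at least $0.4\,\theta r$, so (P1)–(P3) persist.

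Whether or not this step was needed, the last listed island $(u,u+r]$ that meets $W$, if there is one, now has $u+0.6r\le t+w$. By (P1), there is a symbol $o$ such that all later nodes meeting $W$ are of type $\mathsf C_o$ or $\mathsf S_o^q$, and the island is of type $\mathsf I_{o,a}$. If there is no such island, all listed nodes meeting $W$ have these two types.

*Step 2: find a site that outweighs the effect of the past.* Put $\Lambda=\lambda\theta w/60$, which tends to infinity with $T$. We find a point $v\ge t$ such that $(v,t+w]$ is covered by independent unexpanded nodes $\mathsf C_o$ and $\mathsf S^q_o$. One of them will be a site that meets $W$ in a prefix $P$ with
$$|P|\ge\max\{5(v-t),\ \kappa\Lambda\}.\tag{6}$$

*Case A: the island exists and $r\ge\Lambda$.* Condition on it ending at once, which has probability $\theta$. Take $v=u$, and let $P$ be the echo. The echo lies inside $W$ and has length $\kappa r=10\theta r$, so (6) follows from (P2). Here $q=1/4$.

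*Case B: otherwise.* Let $v$ be the right endpoint of the island, or the left endpoint of the first listed node if there is no island. Then $v-t\le1.2\Lambda$.

Some listed node after $v$ overlaps $W$ in length at least $\theta w/3$. To see this, consider the node containing $t+w/2$. If it reaches $t+3w/4$, it qualifies. Otherwise, it or its successor is a calm node that starts before $t+3w/4$ and ends no earlier than $t+w/2$. That node qualifies by (P3).

If the qualifying node is a site, let $P$ be its overlap with $W$. If it is calm, apply the deterministic rule down its leftmost branch until reaching a calm node contained in $W$. That node has length at least $\theta w/9$. Expand it once more, and let $P$ be its site. Either way $|P|\ge6\Lambda$, so (6) holds. Here $q\ge p$.

*Step 3: defeat arm $i$.* First let $i\ne o$, and let $j$ be the third symbol. Consider $Z=w\,(f_i(W)-f_j(W))$.

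With probability $q/2$, the chosen site becomes $\mathsf I_{o,i}$. By (5) and Claim 9, with further probability at least $0.09$ the first $0.9|P|$ of it is covered by clean nodes $\mathsf C_i$. Then $P$ contributes at least
$$\big(0.9(1-2\kappa)-0.1\big)|P|\ge0.7|P|$$
to $Z$.

The other nodes after $v$ are independent of this site, and their law is invariant under exchanging $i$ and $j$. Their total contribution is therefore nonnegative with probability at least $1/2$. By (6), the interval $(t,v]$ contributes at least $-|P|/5$. Thus $Z\ge|P|/2\ge\kappa\Lambda/2$ with probability at least $q/50$.

Now let $i=o$. Each node after $v$ meets $W$ in a prefix, and sites become islands with probability at most $1/4$. By Claim 9, symbols other than $o$ have expected frequency at most $1/4+\kappa+T^{-3}\le0.27$ on $(v,t+w]$. With probability at least $0.46$, that frequency is at most $1/2$. Since $v-t\le w/5$, we then have $f_o(W)\ge0.4$, and some other symbol has frequency at most $0.3$.

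For either choice of $i$, (3) gives an error of at least $\kappa\lambda\theta/120-2/w\ge\kappa\lambda\theta/200$. The overall probability is at least $\frac13\cdot\theta\cdot\frac1{200}$ in Case A, and at least $\frac13\cdot\frac p{50}$ in Case B. Both are at least $p/600$. ∎

### Proof of Theorem 12

The learner draws a uniform depth in $[0,L)$ and a uniform node $v$ of that depth. It outputs $v1$ and an empirical leader $i$ of $v0$. It suffices to consider $\epsilon\in[1/\log T,1]$. Put $\tau=\epsilon/10\ge2\xi$, and fix pulls for which $\mathcal E$ holds. Define the convex functions
$$\Psi(y)=\max_{\pi\in\Delta_K}\big\{\langle\pi,y\rangle-\tfrac\tau2\|\pi\|^2\big\},\qquad\Phi(y)=\max\{\|y\|_\infty,7\tau\},$$
where $\Delta_K$ is the probability simplex.

Write $y=\hat x(v0)$ and $y'=\hat x(v1)$. The *gap* of a convex function $F$ is $\frac12(F(y)+F(y'))-F(\frac{y+y'}2)\ge0$. Since $\Psi+\Phi\in[0,3]$ on all estimates, telescoping over depths bounds its expected gap by $3/L$.

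The maximizer defining $\Psi(y)$ has the form $\pi_k(y)=(y_k-s)_+/\tau$ for a threshold $s$. It is therefore largest at an empirical leader, and vanishes on coordinates more than $\tau$ below the maximum. Suppose that $\operatorname{err}(i,v1)>\epsilon$. Then $\pi_i(y')=0$ and $\|y'\|_\infty\ge9\tau$.

If $\|y\|_\infty\le5\tau$, the gap of $\Phi$ is at least $\tau$. Otherwise, every arm in the support of $\pi(y)$ has true average on $v0$ at least half the largest one. By sparsity there are at most $4\phi$ such arms, so $\pi_i(y)\ge1/(4\phi)$. Strong concavity of the objective then bounds the gap of $\Psi$ below by
$$\frac\tau8\|\pi(y)-\pi(y')\|^2\ge\frac{\tau}{128\phi^2}.$$
Markov's inequality gives $\Pr[\operatorname{err}>\epsilon]\le3840\phi^2/(\epsilon L)+1/T$. ∎

### Proof of Theorem 13

For part 1, run Algorithm 1 on arms 1 and 2 with failure probability $\gamma$. Discard the arm that it does not name, and output a uniformly random remaining arm. With probability at least $1-\gamma$, some remaining arm has error at most $2T^{-c\gamma}$.

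*The construction.* Let $R$ be a large even integer depending on $K$ and $\gamma$. Set
$$m=R^2,\qquad n=\lfloor\log_mT\rfloor+1,\qquad q=\frac1{nR},\qquad\epsilon=\frac q{m^3}.$$
Level $k\in\{0,\dots,n-1\}$ divides time into consecutive *cells* of $m^k$ rounds. Each cell has an independent uniform symbol in $[K]$ and an activity bit. The first bit of a level is Bernoulli$(q)$. Each later bit copies its predecessor with probability $1-1/m$, and is otherwise redrawn as Bernoulli$(q)$. The levels are independent.

A round is *owned* by the lowest active cell containing it. The arm named by that cell pays 0, and all others pay 1. In an unowned round, all arms pay 1.

Fix $W=(t,t+w]$ and an arm $i$. Call the cells containing round $t+1$ *current*, and later cells *new*. Let $\mathcal F_t$ reveal all cells that are not new, and condition on it. A level is *live* if its current cell is active, and *coarse* if $m^k\ge w/(2R)$.

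*Current cells.* If some coarse level is live, take the lowest one and let $o$ be its current symbol. At most $2R$ of its new cells meet $W$. So with probability at least $1-2/R$ it stays active throughout $W$, and hides all higher levels.

Let $k$ be the highest non-coarse level that is live or satisfies $m^k\le m\epsilon w$, and put $\ell=m^k$. Since $\epsilon w\ge1$ and $m\epsilon<1/(2R)$, this level exists and $\ell>\epsilon w$. The current cells of non-coarse levels own at most $2\ell$ rounds in total.

*New cells.* With probability at least $1-2/R$, the window contains $R$ consecutive new active cells of level $k$. If the level is live, take its next $R$ cells. Otherwise $w/\ell\ge m^2/q$. One of the first $m^2/(2q)$ new cells is then active, except with probability $e^{-m/2}$, and we start from the first such cell. In both cases the run is interrupted with probability at most $R/m=1/R$.

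At a level $j<k$, the $r$-th cell after the current one is active with probability at most $(1-1/m)^r+q$. The expected number of rounds of the run owned by lower levels is therefore at most
$$\sum_{j<k}(m^{j+1}+qR\ell)\le3\ell.$$
Except with probability $12/R$, that number is at most $R\ell/4$. In that case at least $R/2$ new cells each own at least $\ell/2$ rounds of $W$.

*Exchangeability.* Condition on activity bits for which all these events hold. Let $Z_j$ count the rounds of $W$ owned by new cells with symbol $j$. The vector $Z$ is exchangeable. If $\operatorname{err}(i,W)<\epsilon$, then $Z_i\le Z_j+3\ell$ for every $j\ne o$. So at least one of the following holds:

- arm $i$ is the unique minimizer of $Z$ on $\{i\}\cup([K]\setminus\{o\})$;
- $|Z_i-Z_j|\le3\ell$ for some $j\ne i$.

The first event has probability at most $1/(K-1)$. If no coarse level is live, no symbol $o$ is excluded, and the bound is $1/K$.

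For the second event, fix $j\ne i$. By Chebyshev's inequality, except with probability $4K/R$, at least $R/(2K)$ of the cells found above have symbols in $\{i,j\}$. Given which new cells have these symbols, $Z_i-Z_j$ is a sum with independent uniform signs.

We use the Littlewood–Offord inequality of Erdős (1945): if $N$ coefficients of such a sum have magnitude at least $\ell/2$, then the sum lies in a given open interval of length $\ell$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$. Seven such intervals cover $[-3\ell,3\ell]$. Altogether,
$$\Pr[\operatorname{err}(i,W)<\epsilon\mid\mathcal F_t]\le\frac1{K-1}+\frac{16+4K^2}R+7K\sqrt{\frac{2K}R}.$$

Choose $R$ so that the last two terms sum to at most $\gamma/2$. Since $\epsilon=1/(nR^7)$, Lemma 6 and averaging over instances prove part 2.

If the window is independent of the instance, some level is live with probability at most $nq=1/R\le\gamma/2$. Outside this event, the same bound holds with $1/K$ in place of $1/(K-1)$. This proves part 3. ∎
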